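# Last-Mile Delivery with Mixed Fleets and Immediate Dispatch: Ratios Independent of the Number of Requests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In last-mile delivery (LMD), couriers with their own starting points and capacities carry weighted requests from origins to destinations. Let $\lambda$ be the largest number of requests that fit in one vehicle. We give a polynomial-time algorithm that, for every fleet and every metric, finds one plan that is $O(\lambda)$-approximate for both makespan and total latency.

We then study *immediate dispatch*, where each request is assigned irrevocably on arrival and routes are planned afterwards. We give a deterministic algorithm that is $O(\lambda)$-competitive for makespan with arbitrary capacities. The bound holds when the couriers share a depot in any metric, or start anywhere in the Euclidean plane or a planar graph. With a common depot in general metrics, every randomized algorithm has ratio $\Omega(\lambda)$, so the best ratio independent of the instance size is $\Theta(\lambda)$. If capacities are equal and all goods start at the common depot, we obtain an absolute constant for makespan and total travel time together. All upper bounds come from one online procedure that packs points into short tours.

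## 1. INTRODUCTION

Parcel and food delivery platforms must decide which courier serves each request and in what order. Zeng, Tong and Chen [30] formalized this as the LMD problem and asked for one plan with small makespan and small total latency. For constant capacity and requests of comparable length, they state a ratio of $O(\log n)$ for both objectives, where $n$ is the number of requests. Two limitations remain in their work and in the literature.

**Limitation 1.** Fleets are mixed, and a heavy parcel can go only to a large vehicle. The known constant-factor algorithms for makespan with many depots treat couriers as interchangeable [1, 12, 22]. The method that handles restrictions on who may serve whom loses $\log n$ [29]. The makespan guarantee of [30] fails for unequal capacities (Example 1). To our knowledge, no constant ratio was known even for $\lambda=1$.

**Limitation 2.** A request is often assigned before the later ones are known. An order is confirmed, or a parcel comes off the belt and goes into a van. The online extension in [30] postpones this decision by collecting requests over time. Tree embeddings, greedy Steiner trees and greedy insertion can decide at once, but their guarantees grow with $n$. This leaves open *whether immediate dispatch must become more costly as the platform grows.*

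We address both limitations with one tool. It packs points into short tours as they arrive, and it is efficient on every local initial part of the input. Feeding it requests in order of arrival gives online algorithms. Feeding it requests from heaviest to lightest handles mixed fleets.

Our contributions are as follows, where $m$ is the number of couriers.

- **Mixed fleets, offline.** One plan is $O(\lambda)$-approximate for makespan and total latency, for arbitrary metrics, initial locations, capacities and weights (Theorem 2).
- **Mixed fleets, online.** Makespan has competitive ratio $O(\lambda)$ for a common depot in any metric, and for arbitrary initial locations in the plane or a planar graph. For arbitrary initial locations in any metric, we obtain $O(\lambda\log^2 2m)$ (Theorem 3).
- **Equal capacities, online.** Total travel time has ratio $O(\min\{\lambda,\sqrt\lambda\log 2n\})$ in any metric. With a common depot, makespan has the same ratio simultaneously. If all goods also start at that depot, both ratios are $O(1)$ (Theorem 4).
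- **Lower bounds.** In general metrics, the online makespan ratio is $\Omega(\lambda)$ even with a common depot and randomization (Theorem 5). No deterministic online algorithm has constant ratios for both makespan and total latency (Theorem 6).

Sec. 2 defines the problems and Sec. 3 reviews earlier work. Sec. 4 reduces the upper bounds to a packing subproblem, which Sec. 5 solves. Sec. 6 proves the lower bounds and Sec. 7 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

We use the model of [30]. Travel times form a metric $\mathsf d$.

**Definition 1 (Requests and couriers).** *A request $r$ has an origin $o_r$, a destination $d_r$, a weight $c_r>0$ and a length $\ell_r=\mathsf d(o_r,d_r)$. A courier $w$ has an initial location $o_w$ and a capacity $c_w$. The courier is **eligible** for $r$ if $c_w\ge c_r$.*

We assume that every request has an eligible courier.

**Definition 2 (Plan).** *A route of $w$ starts at $o_w$ and carries each of its requests from origin to destination without unloading it on the way. The weight on board never exceeds $c_w$. A plan gives each courier a route and serves every request. The **latency** of a request is its delivery time.*

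Let $\lambda$ be the largest number of requests whose total weight is at most $\max_w c_w$. Our algorithms do not need to know $\lambda$. We write $\mathrm{mst}(X)$ for the weight of a minimum spanning tree of $X$, and use the standard fact that $\mathrm{mst}(X')\le2\,\mathrm{mst}(X)$ for $X'\subseteq X$.

### 2.2 Problem Definition

We consider the **makespan** (the longest route), the **total latency** and the **total travel time**. Their separate offline optima are $\mathrm{OPT}_1$, $\mathrm{OPT}_2$ and $\mathrm{OPT}_3$.

**Definition 3 (LMD problem).** *Given all couriers and requests, find one plan that approximates both $\mathrm{OPT}_1$ and $\mathrm{OPT}_2$.*

**Definition 4 (Immediate dispatch).** *The couriers and the metric are known, and requests arrive one at a time. A **dispatcher** assigns each request irrevocably to an eligible courier before seeing the next. After the last arrival, each courier plans a route for its requests. The competitive ratio compares the resulting plan with the offline optimum.*

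## 3. RELATED WORK

**(1) Offline Algorithms.** With unit weights and capacity $c$, total travel time can be approximated within $O(\sqrt c\log n)$ for one vehicle [9, 13] and for a fleet [24, 31]. Bounds in terms of the number of locations appear in [18, 31, 32]. Zhao and Xiao [32] also show that, under the Exponential Time Hypothesis, some dependence on $c$ is unavoidable. Our $O(\lambda)$ bounds are aimed at small $\lambda$, the regime of [30]. Makespan with reloading allowed is studied in [16].

For point requests, makespan has constant-factor approximations with identical couriers [1, 12, 22], and with different speeds at one depot [15]. For arbitrary compatibility constraints, Yu, Nagarajan and Shen [29] give a logarithmic ratio and nearly matching hardness. Capacities define *nested* constraints, and any nested system can be encoded with weights and capacities in $[1,2)$, so that $\lambda=1$. Theorem 2 thus removes the logarithm for nested constraints, with any number of depots.

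The framework of [30] doubles a travel budget, and in each round every courier takes as many unassigned requests as it can within the budget. Theorem 1 of [30] states that this gives makespan at most $6\,\mathrm{OPT}_1$ if each such choice is exact. The following example shows otherwise, so we do not use that theorem.

**Example 1.** *All couriers start at the center of a star with unit edges. Let $M=2^h$. For $i=1,\dots,h$, tier $i$ has $M^i$ couriers of capacity $2-i/h$. It also has $M^i$ leaves, each holding $i$ requests of that weight and of length zero. Then $\mathrm{OPT}_1=1$. Scan the couriers in order of tier. In the round with budget $2^t$, for $t\le h-2$, the couriers of tiers below $h-t$ all choose leaves of tier $h-t$, and the couriers of that tier clear the rest. A tier-1 courier therefore travels at least $2^{h-3}$.*

**(2) Online Algorithms.** Greedy insertion is widely used in practice [28]. Already for one courier and point requests, its ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$ [3, 26]. Online Steiner tree has ratio $\Theta(\log n)$ [20]. Other online models allow the assignment to be delayed [7], fix a territory for each courier [19], or fix each point's position in a single tour [6]. Without geometry, nested eligibility has a constant competitive ratio [5].

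**(3) Techniques We Use.** Our index is a hierarchy of nets [23] with the first-come rule of [13]. As in [30], we sort by a tree, but we never measure distances in it. Lemma 4 says that a short set looks like a line at most locations and scales. This principle is due to Jones [21], with versions for metric and Banach spaces in [4, 11]. We prove the form we need directly. We also use the backtracking reduction of Das et al. [10], the schedule composition of Stein and Wein [27], distance rings as in [15, 22], and list scheduling [17].

## 4. FRAMEWORK FOR LMD AND IMMEDIATE DISPATCH

### 4.1 Basic Idea

We replace requests by points, pack the points into batches, and assign whole batches to couriers.

For each request $r$, attach a point $x_r$ to $o_r$ by a pendant edge of length $\ell_r$. In the resulting **point instance**, each courier follows a path from its initial location, and each $x_r$ must be visited by a courier eligible for $r$.

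**Lemma 1.** *A solution of the point instance gives a plan with no larger route lengths or latencies. A plan gives a solution of the point instance in which every route length and latency grows by a factor of at most $5\lambda$.*

*Proof.* For the first claim, replace the trip along the pendant edge by delivering $r$ and returning to $o_r$.

For the second, visit the points in order of delivery, and note that $\mathsf d(x_r,d_r)=2\ell_r$. If $r$ is delivered at time $e$, then $x_r$ is reached by time $e+4\sum\ell_{r'}$, where the sum is over the requests that this courier delivers by time $e$. At most $\lambda$ requests are on board at once, so the sum is at most $\lambda e$. □

For a finite set $X$ and $T>0$, let $\Lambda_T(X)$ be the minimum, over families of paths that together visit $X$, of
$$\text{total length}+T\cdot\text{number of paths}.$$
A single point counts as a path. If $q$ paths of length at most $T$ visit $X$, then $\Lambda_T(X)\le2qT$.

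**Definition 5 (Batch packing).** *Given $T>0$, points of a metric space arrive one at a time. Each must be placed irrevocably in an existing or a new batch.*

**Theorem 1.** *There are an integer constant $C$ and a deterministic polynomial-time algorithm $\mathrm{Pack}(T)$ for batch packing with the following properties.*

*(a) Every batch has diameter less than $4T$ and a closed tour of length at most $CT$.*

*(b) Every set $J$ of batches satisfies $|J|\le C\Lambda_T(X_J)/T$. Here $X_J$ consists of the points that lie within $4T$ of the first point of some batch in $J$ and arrived no later than that first point.*

*In particular, an input $X$ produces at most $C\Lambda_T(X)/T$ batches.*

We prove Theorem 1 in Sec. 5 and assume it for the rest of this section.

### 4.2 Mixed Fleets, Offline

**Algorithm Details.** Work in the point instance with a guess $T$ for the optimal makespan. Feed the points to $\mathrm{Pack}(T)$ in order of non-increasing weight. Call a courier *suitable* for a batch if it is eligible for the batch's first point and starts within $5T$ of that point. Use maximum flow to assign the batches to suitable couriers, at most $2C$ to each. If this is impossible, double $T$.

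The first guess is the largest distance from a point to its nearest eligible courier. This is a lower bound on the optimum, and the problem is trivial if it is zero.

**Theorem 2.** *For every metric, fleet and set of requests, one can find in polynomial time a plan with makespan $O(\lambda)\,\mathrm{OPT}_1$ and total latency $O(\lambda)\,\mathrm{OPT}_2$.*

*Proof.* By Lemma 1, it suffices to obtain constant ratios in the point instance.

*Makespan.* Suppose that $T$ is at least the optimal makespan. Let $J$ be a set of batches, and let $N(J)$ be the set of couriers suitable for at least one of them. Each $u\in X_J$ is within $4T$ of the first point of some batch in $J$, and is at least as heavy as that point. The courier that visits $u$ in the optimum is therefore suitable for this batch.

Thus $X_J$ is visited by at most $|N(J)|$ paths of length at most $T$. Theorem 1(b) gives $|J|\le2C|N(J)|$, so the assignment exists by Hall's theorem. The first point of a batch is its heaviest, so a suitable courier can serve the whole batch in a round trip of length $(C+10)T$. The resulting makespan $M$ is within a constant of the optimum.

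*Both objectives.* Post and Swamy [25, Sec. 7.2] give a polynomial-time constant-factor approximation for multi-depot minimum latency when each point may be served only from a specified set of depots. Apply it with one depot per courier.

Each courier follows this solution through the points it reaches by time $M$, returns to its initial location, and then follows the makespan solution. The new makespan is at most $3M$. A latency of at most $M$ does not increase, and any larger latency becomes at most $3M$. Total latency therefore grows by a factor of at most 3. □

### 4.3 Mixed Fleets, Online

We measure distances between couriers by their initial locations. A fleet has **$(\kappa,\tau)$-covers**, for $\kappa,\tau\ge1$, if for each $T>0$ one can compute in polynomial time a family of *clusters* of couriers such that:

- each cluster has diameter at most $\kappa T$;
- each courier lies in at most $\tau$ clusters;
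- each set of couriers of diameter at most $2T$ lies in some cluster.

A common depot has $\kappa=\tau=1$. In the plane, half-open squares of side $4T$ with corners on a grid of spacing $2T$ give $\kappa=6$ and $\tau=4$. Weighted planar graphs have $\kappa,\tau=O(1)$ [8]. Every metric has $\kappa,\tau=O(\log2m)$ [2].

**Algorithm Details.** Maintain a guess $T$, and rank the couriers of each cluster by non-increasing capacity. When $r$ arrives:

1. Choose a cluster that contains all couriers within $T$ of $x_r$.
2. Let $e$ be the number of couriers in this cluster eligible for $r$, and put $k=\lfloor\log_2e\rfloor$.
3. Feed $x_r$ to a copy of $\mathrm{Pack}(T)$ reserved for this cluster and this $k$. That copy deals its new batches in rotation to the couriers whose ranks lie in $(2^{k-1},2^k]$.

The guess *fails* if no eligible courier is within $T$ of $x_r$, or if the copy would open more than $4C2^k$ batches. In that case, keep all earlier assignments, double $T$, start fresh copies, and process $r$ again.

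A point at distance zero from an eligible courier goes directly to that courier. The first other point sets $T$ to its distance from the nearest eligible courier.

**Theorem 3.** *For a fleet with $(\kappa,\tau)$-covers and arbitrary capacities and weights, this deterministic polynomial-time dispatcher has makespan $O(\kappa\tau\lambda)\,\mathrm{OPT}_1$.*

*Proof.* The assignment respects eligibility because $e\ge2^k$.

Suppose that $T$ is at least the optimal makespan of the final point instance, and consider a point fed to one copy. Its courier in the optimum is eligible and starts within $T$ of it. That courier therefore belongs to the copy's cluster and has rank less than $2^{k+1}$. So the input of the copy has $\Lambda_T\le4T2^k$, and the guess never fails. Hence the last guess is at most twice this optimum.

The rank ranges are disjoint, and range $k$ contains at least $2^{k-1}$ couriers. For each guess, a courier thus receives at most $8C$ batches from each of at most $\tau$ clusters. Each batch takes a round trip of length $O(\kappa T)$. Sum over the geometrically increasing guesses and apply Lemma 1. □

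### 4.4 Equal Capacities, Online

Now let all capacities equal $c$. Let $\delta(y)$ be the distance from $y$ to the nearest initial location. For $i\in\mathbb Z$, *ring $i$* consists of the points with $2^{i-1}<\delta(y)\le2^i$.

**Lemma 2.** *Suppose paths of total length $D$ start at initial locations and visit a set $Y$. If $Y_i$ is the part of $Y$ in ring $i$, then $\sum_i\Lambda_{2^i}(Y_i)\le10D$.*

*Proof.* It suffices to treat one path. For each $i$, select its first visit to $Y_i$, and then repeatedly select the first visit more than $2^{i-2}$ after the last selected one. If $q_i$ visits are selected, then $\Lambda_{2^i}(Y_i)\le q_i(2^i+2^{i-2})=5q_i2^{i-2}$.

Associate with each selected time $t$ the window $(t-2^{i-2},t]$. It lies in $[0,D]$ because $t>2^{i-1}$. Windows of the same ring are disjoint. If windows of rings $i<i'$ overlap, their points are within $2^{i'-2}$ of each other. Then $2^i>2^{i'-1}-2^{i'-2}$, so $i'=i+1$. Every moment therefore lies in at most two windows, and $\sum_iq_i2^{i-2}\le2D$. □

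**Algorithm Details.** The dispatcher applies Pack twice.

1. **Bundling.** Class $j$ consists of the requests with $2^{j-1}<\ell_r\le2^j$. Run $\mathrm{Pack}(2^j)$ on this class, with distance
$$\mathsf d(o_r,o_{r'})+\mathsf d(d_r,d_{r'})+2^j(c_r+c_{r'})/c\qquad(r\ne r').\tag{1}$$
Call each batch a *bundle* of size $2^j$. Its *anchor* is the origin of its first request. A request of length zero forms its own bundle of size zero.
2. **Dispatching.** Represent each new bundle by a point attached to its anchor by a pendant edge whose length is the bundle's size. Run $\mathrm{Pack}(2^i)$ on the points in ring $i$. Each courier has an *account*, initially zero. Among the couriers nearest to the first point of a new batch, give the batch to one with the smallest account, and add $2^i$ to that account. A point with $\delta=0$ goes to a courier located there.

**Theorem 4.** *Suppose capacities are equal, and let $\gamma=\min\{\lambda,\sqrt\lambda\log2n\}$. In every metric, this deterministic polynomial-time dispatcher has total travel time $O(\gamma)\,\mathrm{OPT}_3$. If the couriers share a depot, its makespan is also $O(\gamma)\,\mathrm{OPT}_1$. If, in addition, every origin is that depot, both bounds hold with $\gamma=1$.*

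*Proof.* By Theorem 1(a) and (1), a bundle of size $2^j$ has total weight $O(c)$, and its origins and destinations have tours of length $O(2^j)$. Split it into $O(1)$ loads of weight at most $c$. It can then be served by a closed route from its anchor of length $O(2^j)$. Substituting these routes for the pendant edges shows that each courier travels at most a constant times its account.

Let $\sigma$ be the sum of the bundle sizes. An optimal plan visits every anchor, so paths of total length $\mathrm{OPT}_3+2\sigma$ visit all bundle points. By Lemma 2 and Theorem 1, the accounts sum to $O(\mathrm{OPT}_3+\sigma)$.

Also $\sigma\le C\sum_j\Lambda^{(j)}$, where $\Lambda^{(j)}$ is the value of $\Lambda_{2^j}$ on class $j$ under (1). We bound this sum in three ways. In each case the weight terms of (1) contribute at most $4\sum_r\ell_rc_r/c\le4\,\mathrm{OPT}_3$, so we may ignore them.

*(i) The bound $\lambda$.* Make each request a separate path. This costs at most $\sum_r2\ell_r\le2\lambda\,\mathrm{OPT}_3$.

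*(ii) The bound $\sqrt\lambda\log2n$.* Take a route of length $D$ in an optimal plan. Its requests with $\ell_r\le D/n$ cost at most $2D$ as separate paths. Group the others by their class $j$ and by the index $i\ge j$ for which their time on board lies in $(2^{i-1},2^i]$. There are $O(\log^22n)$ groups.

Split a group of $g$ requests by pickup time into at most $3D/2^i$ windows of length $2^i$. If a window has $g'\ge1$ requests, their pairs (pickup time, delivery time) lie in a $2^i\times2^{i+1}$ rectangle. The strip construction [14] joins these pairs by a path of rectilinear length $O(2^i\sqrt{g'})$. Time differences bound distances, and the charge per path is $2^j\le2^i$.

By Cauchy–Schwarz, the group costs $O(\sqrt{g2^iD})$. The sum of $g2^i$ over all groups is at most $2\lambda D$. A second use of Cauchy–Schwarz bounds the cost for this route by $O(D\sqrt\lambda\log2n)$.

*(iii) Goods at the depot.* The first term of (1) vanishes, and the destinations of class $j$ lie in ring $j$. Lemma 2 gives $O(\mathrm{OPT}_3)$.

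This proves the bounds on total travel time. With a common depot, no account exceeds the average account plus the largest single increment. The average is $O(\gamma)\,\mathrm{OPT}_3/m\le O(\gamma)\,\mathrm{OPT}_1$. Each increment is at most $2(\delta(o_r)+2\ell_r)\le4\,\mathrm{OPT}_1$ for some request $r$. □

## 5. ALGORITHM FOR THE BATCH PACKING PROBLEM

A repeated point joins the batch of its first copy, so we assume that all points are distinct.

### 5.1 Spatial Index

**Construction.** Put $s_j=2^{-j}T$ for $j\ge0$. We maintain nets $N_0\subseteq N_1\subseteq\cdots$. When $x$ arrives, let $j(x)$ be the least $j\ge0$ such that, for every $i\ge j$, all current points of $N_i$ are farther than $s_i$ from $x$. Add $x$ to $N_i$ for all $i\ge j(x)$. If $j(x)=0$, then $x$ is a *root*.

For $u\in N_{j+1}$, its *parent* $p_j(u)$ is the earliest point of $N_j$ within $s_j$ of $u$. If $u\in N_j$, this is $u$ itself. Otherwise $j(u)=j+1$, and such a point existed when $u$ arrived. So parents never change.

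Following parents gives every point an ancestor in each $N_j$. The *level-$j$ cell* with *center* $a\in N_j$ consists of the points whose ancestor in $N_j$ is $a$. Order all points lexicographically by the arrival times of their ancestors in $N_0,N_1,\dots$. An *interval* is a set of consecutive points in this order.

**Properties.** The following are immediate.

1. Distinct points of $N_j$ are more than $s_j$ apart.
2. Every point of a level-$j$ cell is at distance less than $2s_j$ from the center.
3. Every cell is an interval, and a root is first in its level-0 cell.
4. An arrival does not change the relative order of earlier points.

### 5.2 Algorithm Pack

**Basic Idea.** We keep each level-0 cell partitioned into *live* intervals and split them as they grow. Every interval ever created owns one batch, initially empty. After a split, the old points stay in their old batches, but they still count toward the cost of the new intervals. Call an interval *heavy* if its $\mathrm{mst}$ is at least $4000T$.

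**Algorithm 1: Pack($T$), on arrival of $x$**

1. Insert $x$ into the index.
2. If $x$ is a root, create the live interval $\{x\}$. Otherwise add $x$ to the live interval of its predecessor in the order.
3. While some live interval can be cut into two heavy intervals, cut it at the first such position and replace it by the two parts.
4. Place $x$ in the batch of the live interval that now contains it.

**Complexity Analysis.** The index is determined by one level and one parent per point. An arrival needs polynomially many spanning tree computations.

### 5.3 Approximation Analysis

The **main idea** of the proof of Theorem 1 is as follows.

1. Where a net looks like a line, the parent map preserves the order along that line (Lemma 3).
2. The other net points have small total weight over all scales (Lemma 4).
3. Intervals can fragment only near those points or near their own ends. Their total spanning cost is therefore small (Lemma 5), and few of them can be heavy.

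Fix the input $X$ and write $\Lambda=\Lambda_T(X)$.

Let $G_j$ be the graph on $N_j$ in which $u$ and $v$ are adjacent if $\mathsf d(u,v)\le6s_j$ and no $z\in N_j$ has $\max\{\mathsf d(u,z),\mathsf d(z,v)\}<\mathsf d(u,v)$. By induction on distance, any two points of $N_j$ within $6s_j$ are connected in $G_j$.

A point $x\in N_j$ is **straight** at level $j$ if the points of $N_j$ within $40s_j$ of $x$ have real coordinates $\varphi$ with
$$\bigl|\,|\varphi(u)-\varphi(v)|-\mathsf d(u,v)\bigr|\le s_j/3\quad\text{for all }u,v.$$
These points, ordered by $\varphi$, form the *chart* of $x$. A point of $N_j$ is **bad** if it is not straight or has fewer than two neighbors in $G_j$. Let $b_j$ be the number of bad points of $N_j$.

**Lemma 3.** *A chart at level $j$ has the following properties.*

*(i) It has at most 122 points, with distinct coordinates.*

*(ii) If $z$ lies strictly between $u$ and $v$, then $\mathsf d(u,z)$ and $\mathsf d(z,v)$ are less than $\mathsf d(u,v)$. Hence chart points that are adjacent in $G_j$ are consecutive in the chart.*

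*(iii) Let $j\ge1$ and $p=p_{j-1}$. If $u,v,p(u),p(v)$ lie in the chart and $\varphi(u)<\varphi(v)$, then $\varphi(p(u))\le\varphi(p(v))$.*

*Proof.* Scale so that $s_j=1$. Coordinates differ by more than $2/3$ and lie within $40+1/3$ of $\varphi(x)$, which gives (i). For (ii),
$$\mathsf d(u,z)\le|\varphi(u)-\varphi(z)|+\tfrac13<|\varphi(u)-\varphi(v)|-\tfrac13\le\mathsf d(u,v),$$
and the other inequality is symmetric.

For (iii), put $a=p(u)$ and $b=p(v)$, and suppose $\varphi(b)<\varphi(a)$. If $\varphi(b)\le\varphi(u)$, then (ii) gives $\mathsf d(b,u)\le\mathsf d(b,v)\le2$. Otherwise $b$ lies between $u$ and $a$, so $\mathsf d(b,u)\le\mathsf d(a,u)\le2$. Symmetrically, $\mathsf d(a,v)\le2$. Thus both $a$ and $b$ are candidates for the parent of $u$ and for the parent of $v$. The earliest candidate is chosen, so $a=b$, a contradiction. □

**Lemma 4.** $\sum_{j\ge0}s_jb_j=O(\Lambda)$.

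*Proof.* Replace $\mathsf d$ by $\min\{\mathsf d,100T\}$. This changes no net, graph $G_j$ or chart, and now $\mathrm{mst}(X)\le100\Lambda$. Embed $X$ isometrically in a finite-dimensional $\ell_\infty$ space.

A *network* is a finite tree whose vertices are placed in this space and whose edges are straight segments. Segments may cross without being joined. We regard a network $\Gamma$ as a continuous tree, with length $|\Gamma|$ and tree distance $|ab|_\Gamma\ge\|a-b\|$. Let $L(t)$ be the infimum length of a network that passes within $t$ of every point of $X$. The function $L$ is non-increasing and at most $100\Lambda$.

Let $a_j$ count the points of $N_j$ that are not straight. We first show that
$$s_ja_j=O\bigl(L(s_j/16)-L(64s_j)+s_j\bigr).\tag{2}$$
Scale so that $s_j=1$, and put $\varepsilon=1/16$. Choose a network $\Gamma_0$ that passes within $\varepsilon$ of every point and has $|\Gamma_0|\le L(\varepsilon)+1$. Put $\Delta=|\Gamma_0|-L(64)$. Any modification that still passes within 64 of every point saves at most $\Delta$ in length.

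*Pruning.* Root $\Gamma_0$ anywhere. Keep the root and every point that has a descendant at tree distance at least $\varepsilon$. The resulting network $\Gamma_1$ passes within $2\varepsilon$ of every point of $X$. Below each non-root leaf we removed a separate path of length $\varepsilon$, so there are at most $\Delta/\varepsilon$ such leaves.

Call the root, leaves and branch points of $\Gamma_1$ *pins*. There are $O(\Delta+1)$ of them. For each $x\in N_j$, fix $\bar x\in\Gamma_1$ within $2\varepsilon$ of $x$. These images are pairwise at least $3/4$ apart.

*Shortcutting.* A point of the current network $\Gamma$ is *free* if its tree distance to every pin exceeds 101. Suppose that a free point $a$ and a point $b\in\Gamma$ satisfy
$$\|a-b\|\le100\quad\text{and}\quad|ab|_\Gamma>\|a-b\|+\varepsilon.$$
Delete the open arc of length $\|a-b\|+\varepsilon$ that starts at $a$ and leads toward $b$. Add the segment $ab$, and make $b$ and both ends of the deleted arc pins.

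The deleted arc contains no pin and hence no branch point. The result is therefore a network, shorter by $\varepsilon$, whose leaves and branch points are all pins. Pins are never deleted, and every deleted point is within 51 of a pin in norm. So the network always passes within 64 of every point of $X$. After at most $\Delta/\varepsilon$ steps no shortcut remains, and the final network $\Gamma$ has $O(\Delta+1)$ pins.

*Reading off charts.* The pins divide $\Gamma$ into $O(\Delta+1)$ arcs. Each contains $O(1)$ images within tree distance 202 of its ends. Each deleted arc also contains $O(1)$ images. Hence, for all but $O(\Delta+1)$ points $x\in N_j$, the image $\bar x$ lies in $\Gamma$ at tree distance more than 202 from every pin. We show that such an $x$ is straight.

Let $y\in N_j$ be within 40 of $x$. If $\bar y$ had been deleted, some pin would be within 92 of $\bar x$ in norm, which would allow a shortcut. So $\bar y\in\Gamma$. Since no shortcut exists, $|\bar x\bar y|_\Gamma\le41$. Thus $\bar y$ is free and lies on the same pin-free arc as $\bar x$.

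For two such points $y$ and $z$ we have $\|\bar y-\bar z\|\le81$. The absence of shortcuts then gives
$$\bigl|\,|\bar y\bar z|_\Gamma-\mathsf d(y,z)\bigr|\le5\varepsilon<1/3.$$
Position along the arc supplies the coordinates, and (2) follows.

The two arguments of $L$ in (2) differ by a factor of $2^{10}$. Summing over $j$ therefore telescopes, and $\sum_js_ja_j=O(\Lambda+T)=O(\Lambda)$.

*Points of small degree.* A point of $N_j$ within $6s_j$ of a straight point has all its neighbors in that point's chart. By Lemma 3(ii), its degree in $G_j$ is at most two.

Start at a straight point of degree at most one, and follow $G_j$ until the walk ends or meets a point that is not straight. In the first case we have traversed a whole component, which has at most two such starting points. In the second case the last point has degree at most two, so at most two walks reach it. If $G_j$ has $g_j$ components, it follows that $b_j\le3a_j+2g_j$.

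Points of $X$ within $2s_j$ of each other have level-$j$ ancestors within $6s_j$, and these are connected in $G_j$. So $g_j-1$ is at most the number of minimum spanning tree edges longer than $2s_j$. Hence $\sum_js_jg_j\le2T+\mathrm{mst}(X)=O(\Lambda)$. □

**Lemma 5.** *Partition $X$ into $k$ intervals, each inside one level-0 cell. Then*
$$\sum_I\mathrm{mst}(I)\le1500kT+O(\Lambda).$$

*Proof.* Call a cell *pure* if it lies inside one of the $k$ intervals. Fewer than $k$ cells at each level are impure. Let $H_j$ be the graph on $N_j$ that keeps the edges of $G_j$ whose ends lie in the same interval. Let $h_j$ be its number of components. Then $h_0\le|N_0|\le k$. We claim that
$$h_{j+1}\le h_j+123b_{j+1}+122k.\tag{3}$$

Scale so that $s_{j+1}=1$, and write $p=p_j$. *Mark* the bad points of $N_{j+1}$ and the centers of the impure level-$j$ cells. A point of $N_{j+1}$ is *clean* if no marked point is within 20 of it. The straight points within 20 of a given marked point all lie in one chart. By Lemma 3(i), at most $b_{j+1}+122(b_{j+1}+k)$ points are not clean.

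Let $Q$ be a component of $H_{j+1}$ whose points are all clean. Take $y\in Q$ and put $a=p(y)$. Let $a'$ be $a$ or a neighbor of $a$ in $H_j$, and let $z$ be any point with $p(z)=a'$. We show that $z\in Q$.

We have $\mathsf d(y,z)\le2+12+2=16$. Work in the chart of $y$, and let $u$ lie between $y$ and $z$, ends included. Then $\mathsf d(y,u)\le16$, so $p(u)$ is also in the chart. By Lemma 3(iii), $p(u)$ lies between $a$ and $a'$. It cannot lie strictly between them, because Lemma 3(ii) would then contradict their adjacency in $G_j$. So $p(u)\in\{a,a'\}$.

Both $a$ and $a'$ are within 14 of $y$, so their cells are pure. These cells lie in the same interval, which therefore contains $u$. Moreover, $u$ is not bad and all its neighbors lie in the chart. So $u$ is adjacent in $G_{j+1}$ to its predecessor and its successor there. The chart points from $y$ to $z$ thus form a path in $H_{j+1}$, and $z\in Q$.

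Every point of $N_j$ is its own parent. Repeating the argument therefore shows that $Q$ contains the entire component of $a$ in $H_j$. So at most $h_j$ components of $H_{j+1}$ consist of clean points. Each remaining component contains a point that is not clean, and (3) follows.

By (3), $h_j\le k+122kj+123\sum_{i\le j}b_i$. Lemma 4 now gives
$$\sum_{j\ge0}s_jh_j\le246kT+O(\Lambda).$$

Let $n_I(t)$ be the number of components of $I$ when points within distance $t$ are joined. Then $\mathrm{mst}(I)=\int_0^{4T}(n_I(t)-1)\,dt$. A point of $I$ in a pure level-$j$ cell is within $2s_j$ of the center, which belongs to $I$. At most two impure cells meet $I$, and each has diameter less than $4s_j$. Hence $\sum_In_I(6s_j)\le h_j+2k$. Integrating over the ranges $[6s_j,12s_j)$ for $j\ge1$,
$$\sum_I\mathrm{mst}(I)\le\sum_{j\ge1}6s_j(h_j+2k)\le1488kT+O(\Lambda).\qquad\square$$

*Proof of Theorem 1.* (a) Every live interval lies in a level-0 cell, so its diameter is less than $4T$. A batch is contained in the interval that owned it when its last point was added. That interval could not be cut into two heavy parts.

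If the interval was heavy, its shortest heavy prefix had $\mathrm{mst}$ less than $4004T$, and the remainder was not heavy. In either case the interval had $\mathrm{mst}$ less than $8008T$. Doubling this tree and shortcutting gives the tour.

(b) We first bound the total number of batches. Suppose there are $k$ live intervals at the end. All but at most $|N_0|$ of them came from a cut. Each of those was heavy when created and has only gained points, so its final $\mathrm{mst}$ is at least $2000T$. By Lemma 5,
$$2000T(k-|N_0|)\le1500kT+O(\Lambda).$$
Points of $N_0$ are more than $T$ apart, so $|N_0|\le\Lambda/T$. Hence $k=O(\Lambda/T)$. Cuts are binary, so at most $2k$ intervals, and at most $2k$ batches, were ever created.

Now fix $J$. Let $U$ consist of the points that share a level-0 cell with the first point of some batch in $J$ and arrived no later than that point. Then $U\subseteq X_J$, and $U$ contains an initial part, in arrival order, of each level-0 cell.

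Run $\mathrm{Pack}(T)$ on $U$ alone, in the same order. By induction, each $x\in U$ receives the same level and parent as before. Indeed, omitting other points cannot stop $x$ from entering a net. If $x$ is not a root, the parent that kept it out of $N_{j(x)-1}$ is an earlier point of the same level-0 cell. That parent is still present and is still the earliest candidate.

The intervals of a level-0 cell depend only on that cell's own points, so they also evolve as before. The run on $U$ therefore opens every batch of $J$. Applying the first bound to this run gives $|J|=O(\Lambda_T(U)/T)=O(\Lambda_T(X_J)/T)$. □

## 6. LOWER BOUNDS

Both bounds allow unlimited computation and optimal routing after the assignment.

### 6.1 Dependence on Capacity

**Theorem 5.** *For each integer $c\ge5$, there are a metric and a fleet with a common depot and capacity $c$ on which every randomized dispatcher has makespan ratio at least $(c-4)/16$. All requests have weight one, so $\lambda=c$.*

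The **main idea** is to reveal long routes by repeatedly joining short pieces at random. The dispatcher has almost always given the two pieces to different couriers, so each round forces it to cover a constant fraction of the routes again.

*Proof.* Put $H=c^22^c$ and $D=4cH^2$. Take the path $0,1,\dots,H$ with $D$ parallel edges between consecutive vertices. Let $G$ be a finite covering graph of it with girth greater than $2cH$. Such a cover exists because the fundamental group of a finite graph is free and hence residually finite.

The graph $G$ has layers $0,\dots,H$. Every inner vertex has $D$ edges to the left and $D$ to the right. Let $m$, the number of couriers, be the number of edges between two consecutive layers. Use the graph distance truncated at $2H$, and add a depot at distance $H$ from every vertex.

*The requests.* At each inner vertex, independently choose a uniformly random bijection between its left and right edges. These bijections partition the edges into $m$ paths across all layers, which we call *tracks*.

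In phase $j=0,\dots,c-1$, cut the tracks at the layers divisible by $2^j$. For each resulting *segment*, issue a request from its left end to its right end, in a fixed order of the segments' first edges. Phase $j$ depends only on the bijections at layers not divisible by $2^j$. A courier that follows one track carries at most one request per phase at any time, so $\mathrm{OPT}_1\le2H$.

By Yao's principle, it suffices to consider a deterministic dispatcher. Let $E_w$ be the union of the edge sets of the segments assigned to $w$.

*The route of $w$ has length at least $\min\{cH,|E_w|-H\}$.* Suppose that it is shorter than $cH$. It then has fewer than $c$ legs of length at least $H$. At most $c^2$ requests are on board during those legs, and their segments have at most $c^22^c=H$ edges in total.

Every other leg can be realized as a path in $G$. Each remaining request is therefore carried between the ends of its segment along a walk in $G$ shorter than $cH$. By the girth condition, this walk contains the segment. The claim follows.

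*Some $E_w$ is large.* Suppose that all $|E_w|\le cH$ at the start of phase $j\ge1$. Say that two segments of phase $j-1$ *conflict* if some $E_w$ meets both. Each edge lies in at most $c$ of these sets, so a segment conflicts with at most $2^c\cdot c\cdot cH=H^2$ others.

A segment of phase $j$ joins two segments of phase $j-1$ through a bijection that has not yet influenced the input. Its halves thus conflict with probability at most $H^2/D=1/(4c)$. By Markov's inequality, with probability at least $1-1/(2c)$, at least half of the new segments have non-conflicting halves.

Whichever courier receives such a segment gains at least half of its edges, since segments of one phase are edge-disjoint. In that event, the phase increases $\sum_w|E_w|$ by at least $mH/4$. Phase 0 increases it by $mH$.

With probability at least $1/2$, therefore, either some $|E_w|$ exceeds $cH$ or the final sum is at least $cmH/4$. In both cases some $|E_w|\ge cH/4$. The expected makespan is at least $(c-4)H/8$, while $\mathrm{OPT}_1\le2H$. □

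Theorems 3 and 5 show that the best makespan ratio depending only on $\lambda$ is $\Theta(\lambda)$ for a common depot in general metrics. The instances above are very large compared with $\lambda$, which is consistent with Theorem 4.

### 6.2 Makespan Together with Latency

**Theorem 6.** *Suppose a deterministic dispatcher for $m$ identical couriers at one depot is $\alpha$-competitive for makespan and $\beta$-competitive for total latency. Then $\alpha\beta\ge m/32$, even on a star with $\lambda=1$.*

*Proof.* Put the depot at the center of a star with $N=2m2^m$ unit edges. All requests have length zero and weight equal to the capacity. First issue one request at each leaf. From then on, $\mathrm{OPT}_1\le2N/m$.

Let $W_v$ be the set of couriers holding a request at leaf $v$. The makespan guarantee gives $\sum_v|W_v|\le2\alpha N$. At least $N/2=m2^m$ leaves thus have $|W_v|\le4\alpha$, and $m$ of these have the same set $W_v$.

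Issue $q$ requests at each of these $m$ leaves, with $q$ so large that $\mathrm{OPT}_2\le2qm$. If some $W_v$ grows, choose $m$ leaves again and repeat. The sets can grow only finitely often, so eventually all $qm$ new requests go to at most $4\alpha$ couriers.

These couriers reach at most $m/2$ leaves by time $m/(8\alpha)$. The total latency is then at least $qm^2/(16\alpha)$, and so $\beta\ge m/(32\alpha)$. □

## 7. CONCLUSION

When a vehicle holds a bounded number of requests, LMD has a constant-factor approximation for makespan and total latency together, for every fleet and every metric. Under the same assumption, immediate dispatch loses only a constant factor in makespan when the couriers share a depot or the network is planar. For a common depot in general metrics, the linear dependence of this factor on $\lambda$ is optimal.

Our constants are large, and we make no claim about empirical performance. Two questions remain open here. The first is whether immediate dispatch has makespan ratio $O(\lambda)$ for arbitrary initial locations in every metric. The second is whether the offline ratio for mixed fleets can be reduced to about $\sqrt\lambda$ without a factor that depends on $n$.
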